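# Regret against Harmless Deviations in Online Games with Time-Varying Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online games in which $N$ players minimize private convex costs under time-varying coupled constraints. Meng, Li, Hong, Chen and Wang state regret $\mathcal O(T^{1/2+\varepsilon})$ and violation $\mathcal O(T^{3/4})$, against actions that are feasible in every round given the rivals' play. A single round can leave no such action. Here each player is compared with the larger class of *harmless* deviations, which merely do not increase the violation. If some joint action is always feasible, a decentralized algorithm attains regret $\mathcal O(\sqrt T)$ against this class with violation $\mathcal O(\ln^2T)$, counted without cancellation. The algorithm can also keep the regret at $\mathcal O(R)$ on every time window. The leading term of the violation is then $\mathcal O(N\Delta\sqrt d\,(T/R)\ln T)$, where $\Delta$ is the graph diameter and $d$ is the largest dimension of a player. A lower bound matches this term up to the factor $\ln T$.

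**Index Terms.** Online game, coupled constraints, adaptive regret, decentralized learning, lower bounds.

## I. Introduction

When selfish players share a resource, the actions open to each depend on what the others do. If costs and constraints are revealed only after play, a learning rule is judged by the regret of each player and by the accumulated violation of the shared constraint.

Online games with fixed coupled constraints were studied in [2]. Meng et al. [1] allowed the constraints to vary. Their Theorem 1 and Corollary 2 state regret $\mathcal O(T^{1/2+\varepsilon})$ and violation $\mathcal O(T^{3/4})$. Bandit feedback is treated further in [3], and stochastic aggregative games in [4].

More is known for a single learner. With regret $\mathcal O(\sqrt T)$, the violation can be made $\mathcal O(\sqrt T\ln T)$ in general [5], $\mathcal O(\sqrt T)$ in fixed dimension [6], and $\mathcal O(T^{1/3})$ in the plane [7]; see also [8]. Cooperating agents on a network can achieve $\mathcal O(\sqrt T)$ for both quantities [9]. Regret on every window [10] was combined with time-varying constraints in [11], for projection-free methods.

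Games raise a difficulty that these results do not address. The benchmark of [1], [4] depends on the play, and it becomes empty once the rivals overload the resource. It is therefore natural to admit every deviation that does not make the overload worse. Single-learner analyses, however, use the fact that a violated round strictly separates the played action from all comparators. A harmless deviation may violate the constraint exactly as much as the played action does. Moreover, the blocks of a feasible joint action need not be harmless deviations.

The contributions are as follows.

1. Regret $\mathcal O(\sqrt T)$ against all harmless deviations is obtained together with violation $\mathcal O(\ln^2T)$. Both measures dominate those of [1]. The violation bound holds whenever the benchmark of [1] exists. It also holds under joint feasibility alone if constraint gradients are shared. Slater's condition is not used.
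2. The regret guarantee is extended to every window and every deviation, with an explicit charge for the violation that the deviation adds.
3. The resulting trade-off is shown to be optimal in $T,R,N,\Delta,d$ up to one logarithm, for $R$ from about $\sqrt T$ to about $T$.

Several ingredients are known: exponential weights with a Gaussian prior [12], centroid cuts in online learning [13], the Prod update [14], and sleeping experts [15]. Paying for growing penalties with negative regret is in the spirit of [5]. The lower bounds adapt the standard devices of hiding one sign per coordinate (as in [16]) and placing information at a distant node [17]. The device specific to games is to tilt each action slightly toward a cooperative action. This restores strict separation whenever the player is to blame for a violation.

Section II formulates the problem. Section III gives the algorithm and the main theorem, and Section IV the lower bounds. Section V discusses an example, and Section VI concludes.

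*Notations.* Let $[N]=\{1,\dots,N\}$. The Euclidean and operator norms are written $\|\cdot\|$, the componentwise positive part $[\cdot]_+$, and the projection onto $X$ is $P_X$. A *window* is a set of consecutive rounds in $[T]$. A *hinge* is the positive part of a 1-Lipschitz affine function.

## II. Preliminaries

### A. Graph Theory

**Assumption 1.** The $N\ge2$ players are the nodes of a fixed connected undirected graph of diameter $\Delta$. Neighbors exchange messages once, at the end of each round.

Put $H=2\Delta$ and fix a breadth-first spanning tree. A node of depth $k$ sends its parent the subtree sum of the round-$t$ data at the end of round $t+\Delta-k$. The root then sends the total down the tree. Thus a sum of local vectors observed in round $t$ is known to everyone before round $t+H$. Each tree edge carries one vector per direction per round.

### B. Problem Formulation

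In round $t$, player $i$ chooses $x_{i,t}\in\Omega_i\subset\mathbb R^{n_i}$ and pays $J_{i,t}(x_t)$, where $x_t=(x_{i,t},x_{-i,t})$. The shared constraint is
$$g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_m .$$
As in [1], the player then observes $c_{i,t}:=\nabla_iJ_{i,t}(x_t)$, the value $g_{i,t}(x_{i,t})$, and the matrix $\nabla g_{i,t}(x_{i,t})\in\mathbb R^{n_i\times m}$. Let $d=\max_in_i$ and $n=\sum_in_i$.

**Assumption 2.** Each $\Omega_i$ is nonempty, compact and convex, with diameter at most 1. The functions $J_{i,t}(\cdot,x_{-i})$ and the components of $g_{i,t}$ are convex and differentiable, with $\|\nabla_iJ_{i,t}\|\le1$ and $\|\nabla g_{i,t}\|\le1$.

After rescaling, this follows from Assumption 2 of [1]. The functions may be chosen adaptively.

Write $v_t(x)=\|[g_t(x)]_+\|$ and $\nu_t=v_t(x_t)$. For $u\in\Omega_i$ and a window $I$, let
$$Reg_i(I,u)=\sum_{t\in I}\big[J_{i,t}(x_t)-J_{i,t}(u,x_{-i,t})\big].$$
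The performance measures of [1] are
$$Reg_i(T)=\max_{u\in\mathcal U_i}Reg_i([T],u),\qquad R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,$$
where $\mathcal U_i=\{u\in\Omega_i: v_t(u,x_{-i,t})=0\text{ for all }t\in[T]\}$. The hypothesis $\mathcal U_i\ne\emptyset$ is implicit in [1] and explicit in [4].

The violation added by a deviation $u$ is
$$\delta_{i,t}(u)=[v_t(u,x_{-i,t})-\nu_t]_+ .$$
Call $u$ *harmless on $I$* if $\delta_{i,t}(u)=0$ for all $t\in I$. Define
$$S_i(I)=\sup\big(\{0\}\cup\{Reg_i(I,u):u\text{ harmless on }I\}\big),$$
$$S_i(T)=S_i([T]),\qquad W_i(T)=\max_IS_i(I),\qquad V(T)=\sum_{t=1}^T\nu_t .$$
Then $R_g(T)\le V(T)$, and $Reg_i(T)\le S_i(T)\le W_i(T)$ whenever $\mathcal U_i\neq\emptyset$. Finally, let
$$V^*=\min_{x\in\Omega_1\times\dots\times\Omega_N}\sum_{t=1}^Tv_t(x).$$
Thus $V^*=0$ means that some joint action is feasible in every round.

Set $\omega_t=[g_t(x_t)]_+/\nu_t$, with $\omega_t=0$ if $\nu_t=0$, and $s_{i,t}=\nabla g_{i,t}(x_{i,t})\omega_t$. Then $\|s_{i,t}\|\le1$, and player $i$ knows $(\nu_t,s_{i,t})$ before round $t+H$. For every joint action $x$, convexity gives
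$$v_t(x)\ge\omega_t^\top g_t(x)\ge\nu_t+\sum_i\langle s_{i,t},x_i-x_{i,t}\rangle. \tag{1}$$
In particular,
$$\langle s_{i,t},u-x_{i,t}\rangle\le\delta_{i,t}(u),\qquad \nu_t\le v_t(x)+N. \tag{2}$$

### C. Gibbs Distributions

Let $X$ be compact and convex, with diameter at most 1 and dimension at most $k$. Let $\pi$ be the uniform probability on $X$ within its affine hull. Let $Y\subseteq X$ be compact and convex with $\pi(Y)>0$; by default $Y=X$. For $\theta>0$ and a Lipschitz, $r$-strongly convex $\Phi$, put
$$F(\Phi)=-\theta\ln\int_Ye^{-\Phi/\theta}d\pi .$$
Let $\mu_\Phi$ be the probability on $Y$ with density proportional to $e^{-\Phi/\theta}$, and $\mathbf E_\Phi$ its expectation. Two published facts are used.

- *Grünbaum's inequality for log-concave densities* [18]: a closed half-space containing the mean of $\mu_\Phi$ has mass at least $1/e$.
- *The Brascamp–Lieb inequality* [19]: an $L$-Lipschitz function has variance at most $\theta L^2/r$ under $\mu_\Phi$.

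Let $f$ be convex and $L$-Lipschitz. Along $\Phi+\alpha f$, the derivative of $F$ is $\mathbf Ef$, and the derivative of $\mathbf E\varphi$ is $-\mathrm{Cov}(\varphi,f)/\theta$. Taking $\varphi=f$, and then $\varphi$ the indicator of a measurable set $E$, gives
$$F(\Phi+f)-F(\Phi)=\int_0^1\mathbf E_{\Phi+\alpha f}f\,d\alpha\ge\mathbf E_\Phi f-\frac{L^2}{2r}, \tag{3}$$
$$|\mu_{\Phi+f}(E)-\mu_\Phi(E)|\le\frac{L}{2\sqrt{\theta r}}. \tag{4}$$
For $u\in X$, the set $X_u=(1-\varepsilon)u+\varepsilon X$ lies within distance $\varepsilon$ of $u$ and has $\pi(X_u)\ge\varepsilon^k$. Hence, if $X_u\subseteq Y$,
$$F(\Phi)\le\max_{X_u}\Phi+\theta k\ln(1/\varepsilon). \tag{5}$$

## III. Regret Minimization

Put $\ell=\ln T$, $\Lambda_k=20H\sqrt k\,\ell$ and $\Lambda=\Lambda_d$. Throughout this section,
$$T\ge\max\{3,\Lambda^2\},\qquad \sqrt{T\ell}\le R\le T. \tag{6}$$
The first condition holds for all large $T$ and implies $\ell>7$. The algorithm has four components.

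**Centroid learner $\mathsf C(X,k,r)$.** Let $r\ge\max\{\sqrt T,\Lambda_k\}$, $\lambda=r/\Lambda_k$ and $\theta=r/(4k\ell^2)$. Fix $o\in X$. The learner receives a cost vector $c_t$ with $\|c_t\|\le1$ after round $t$, and a hinge $h_t$ before round $t+H$. Started in round $t_0$, it outputs the mean $y_t$ of $\mu_{\Phi_t}$, where
$$\Phi_t(y)=\frac r2\|y-o\|^2+\sum_{\tau=t_0}^{t-1}\langle c_\tau,y-y_\tau\rangle+\lambda\sum_{\tau=t_0}^{t-H}h_\tau(y). \tag{7}$$

**Cooperative actions $z_{i,t}$.** Player $i$ runs $\mathsf C(\Omega_i,d,\sqrt T)$ with zero costs and hinges
$$\bar h_{i,t}(y)=[\nu_t+\langle s_{i,t},y-x_{i,t}\rangle]_+ .$$
It takes the output as $z_{i,t}$ as long as $\sum_{\tau\le t-H}\bar h_{i,\tau}(z_{i,\tau})\le8\Lambda$. Afterwards it takes $z_{i,t}=\bar z_{i,t}$. The sequence $\bar z_t$ runs from round 1, with all players using the same one of two options.

- *Option I.* Let $\bar z_{i,t+1}=P_{\Omega_i}(\bar z_{i,t}-s_{i,t+1-H}/\sqrt{HT})$, with $\bar z_{i,1}\in\Omega_i$ and $s_{i,\tau}=0$ for $\tau\le0$. All messages then lie in $\mathbb R^m$, as in [1].
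- *Option II.* The players know the sets $\Omega_j$ and also relay their actions and constraint gradients. Let $s_t$ stack the $s_{i,t}$. Everyone runs the same copy of $\mathsf C(N^{-1/2}\prod_j\Omega_j,\,n,\,\max\{\sqrt T,\Lambda_n\})$, with zero costs and hinges $N^{-1}[\nu_t+\langle s_t,\sqrt Ny-x_t\rangle]_+$. Its output $y_t$ gives $\bar z_t=\sqrt Ny_t$.

Neither option transmits cost values or cost gradients.

The next two learners act on $X=\Omega_i$, and the index $i$ is dropped. Each receives $z_t\in X$ before round $t$, a vector $c_t$ after round $t$, and a vector $s_t$ before round $t+H$. Both vectors have norm at most 1.

**Window learner $\mathsf A$.** Expert 0 proposes $y_{0,t}=z_t$ and has initial weight 1. Expert $k\in[T]$ is a copy of $\mathsf C(X,d,R)$ started in round $k$, with outputs $y_{k,t}$ and initial weight $1/T$. With current weights $q_{k,t}$, the output is
$$a_t=\sum_{k=0}^tq_{k,t}y_{k,t}\Big/\sum_{k=0}^tq_{k,t}.$$
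Let $\hat s_t=s_t$ if $\langle s_t,a_t-z_t\rangle>0$, and $\hat s_t=0$ otherwise. The copies receive $c_t$ and $h_t(y)=[\langle\hat s_t,y-a_t\rangle]_+$. Put
$$\beta_{k,t}=\langle\hat s_t,a_t-y_{k,t}\rangle,\quad \chi(\beta)=\min\{\beta,\beta/2\},\quad \eta=\frac\ell R,\quad \kappa=\frac{\ell}{8\Lambda}.$$
After round $t$, the weight of each $k\le t$ is multiplied by $1+\eta\langle c_t,a_t-y_{k,t}\rangle$. Then, if $\tau=t+1-H\ge1$, the weight of each $k\le\tau$ is multiplied by $1+\kappa\chi(\beta_{k,\tau})$.

**Static learner $\mathsf B$.** This learner has one stage for each $j\ge0$ with $r_j:=2^j\sqrt T\le T$. Stage $j$ starts afresh with $Y=X$, $r=r_j$, $\theta=r/(4d\ell)$, and the potential (7) without hinges. With $y_t$ the mean of $\mu_{\Phi_t}$ on the current $Y$, the output is
$$b_t=(1-1/T)y_t+z_t/T .$$
Round $\tau$ is *flagged* if $\langle s_\tau,b_\tau-z_\tau\rangle>1/T$. A flagged round is *accepted* if none of the preceding $H-1$ rounds was accepted. For an accepted $\tau$, the set $Y$ is intersected with $\{y:\langle s_\tau,y-y_\tau\rangle\le0\}$ at the end of round $\tau+H-1$. A stage is completed when $\lceil64d\ell\rceil$ such cuts have been made. After the last stage, $b_t=z_t$.

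> **Algorithm 1: Decentralized Learning against Harmless Deviations**
>
> **Initialization:** Each player starts its cooperative sequence and its learners $\mathsf A$ and $\mathsf B$, and sets $p_1=0$.
>
> **Iteration:** In round $t$, player $i$ does the following.
> 1. Compute $z_{i,t}$, and obtain $a_t$ and $b_t$.
> 2. Play $x_{i,t}=p_ta_t+(1-p_t)b_t$.
> 3. Give $c_{i,t}$ to both learners, and set $p_{t+1}=P_{[0,1]}(p_t-\langle c_{i,t},a_t-b_t\rangle/\sqrt T)$.
> 4. Exchange messages. If $\tau=t+1-H\ge1$, give $s_{i,\tau}$ to $\mathsf A$ when $\langle s_{i,\tau},a_\tau-b_\tau\rangle\ge0$, and to $\mathsf B$ otherwise. The other learner receives the zero vector.

The analysis rests on four lemmas.

**Lemma 1.** For every $I=\{t_0,\dots,t_1\}\subseteq[T]$ and $u\in X$, the learner $\mathsf C(X,k,r)$ started in round $t_0$ satisfies
$$\sum_{t\in I}\langle c_t,y_t-u\rangle+\frac\lambda4\sum_{t\in I}h_t(y_t)\le2r+\lambda\sum_{t\in I}h_t(u). \tag{8}$$
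With zero costs, this gives
$$\sum_{t\in I}h_t(y_t)\le8\Lambda_k+4\sum_{t\in I}h_t(u). \tag{9}$$

*Proof:* See Appendix A. ∎

**Lemma 2.** Learner $\mathsf A$ satisfies $\sum_{t=1}^T[\langle s_t,a_t-z_t\rangle]_+\le40\Lambda T/R$. For every window $I$ and $u\in X$,
$$\sum_{t\in I}\langle c_t,a_t-u\rangle\le5R+\frac R\Lambda\sum_{t\in I}[\langle s_t,u-a_t\rangle]_+ .$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Learner $\mathsf B$ satisfies $\sum_{t=1}^T[\langle s_t,b_t-z_t\rangle]_+\le66Hd\ell^2$. If $u\in X$ has $\langle s_t,u-b_t\rangle\le0$ for all $t$, then
$$\sum_{t=1}^T\langle c_t,b_t-u\rangle\le2\sqrt T+1 .$$

*Proof:* See Appendix C. ∎

**Lemma 4.** Let $e_{i,t}=[\langle s_{i,t},x_{i,t}-z_{i,t}\rangle]_+$. Then $V(T)\le\sum_{i,t}e_{i,t}+8\Lambda+NH+\Gamma$, where $\Gamma$ is the smallest applicable value among
$$\begin{cases}0,&\text{if }\mathcal U_i\ne\emptyset\text{ for some }i,\\ V^*+2N\sqrt{HT},&\text{under Option I},\\ 5V^*+8N\Lambda_n,&\text{under Option II}.\end{cases} \tag{10}$$

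*Proof:* See Appendix D. ∎

**Theorem 1.** Under Assumptions 1 and 2 and condition (6), Algorithm 1 satisfies, for every player $i$, window $I$ and $u\in\Omega_i$,
$$S_i(T)\le3\sqrt T+1, \tag{11}$$
$$Reg_i(I,u)\le6R+\frac R\Lambda\sum_{t\in I}\delta_{i,t}(u), \tag{12}$$
$$V(T)\le45N\Lambda\frac TR+66NHd\ell^2+\Gamma. \tag{13}$$
In particular, $W_i(T)\le6R$.

*Proof:* Fix $i$. For $p\in\{0,1\}$, nonexpansiveness of the projection gives
$$(p_t-p)\langle c_{i,t},a_t-b_t\rangle\le\frac{\sqrt T}2\big[(p_t-p)^2-(p_{t+1}-p)^2\big]+\frac1{2\sqrt T}.$$
Summing over any window yields
$$\sum_{t\in I}\langle c_{i,t},x_{i,t}-a_t\rangle\le\sqrt T,\qquad\sum_{t\in I}\langle c_{i,t},x_{i,t}-b_t\rangle\le\sqrt T. \tag{14}$$

Assign $s_{i,t}$ to a learner by the rule of step 4 for every $t\le T$, including the last rounds, where it no longer affects play. Let $w_t\in\{a_t,b_t\}$ be the output of that learner. Since $x_{i,t}$ lies between $a_t$ and $b_t$, one has $\langle s_{i,t},w_t\rangle\ge\langle s_{i,t},x_{i,t}\rangle$. With (2), this gives
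$$\langle s_{i,t},u-w_t\rangle\le\delta_{i,t}(u),\qquad e_{i,t}\le[\langle s_{i,t},w_t-z_{i,t}\rangle]_+ . \tag{15}$$

By convexity, $Reg_i(I,u)\le\sum_{t\in I}\langle c_{i,t},x_{i,t}-u\rangle$. Together with (14) and the first part of (15), Lemma 3 gives (11) and Lemma 2 gives (12).

The second part of (15) and the same lemmas give
$$\sum_te_{i,t}\le40\Lambda T/R+66Hd\ell^2 .$$
Since $8\Lambda+NH\le5N\Lambda T/R$, Lemma 4 yields (13). ∎

**Corollary 1.** Let $R=T$. Suppose that some $\mathcal U_i$ is nonempty, or that $V^*=0$ and Option II is used. Then, for fixed $N$, $\Delta$ and $d$, every player has
$$S_i(T)=\mathcal O(\sqrt T),\qquad\text{and}\qquad R_g(T)\le V(T)=\mathcal O(\ln^2T).$$

**Corollary 2.** Let $R=\sqrt{T\ln T}$, use Option I, and suppose that $V^*=\mathcal O(\sqrt T)$. Then
$$S_i(T)=\mathcal O(\sqrt T),\qquad W_i(T)=\mathcal O(\sqrt{T\ln T}),\qquad V(T)=\mathcal O(N\Delta\sqrt{dT\ln T}).$$

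**Remark 1.** The first case of Corollary 1, with Option I, uses the hypotheses, feedback and message size of [1]. It replaces $(T^{1/2+\varepsilon},T^{3/4})$ by $(\sqrt T,\ln^2T)$. The order $\sqrt T$ is optimal even without constraints [20].

**Remark 2.** Some hypothesis linking the rounds is necessary. For $g_t(x)=\frac14+\sigma_tx_1$ with $x_1\in[-\frac12,\frac12]$ and independent fair signs $\sigma_t$, each round satisfies Slater's condition, yet $\mathbf E[R_g(T)]\ge T/4$. Also, the violation proof in [1, Appendix C] uses $\langle x_{i,t}-\tilde x_i,c_{i,t}\rangle\ge0$ for the best $\tilde x_i\in\mathcal U_i$. This can fail when the played action is infeasible. The rates of [1] are quoted as stated, and none of its lemmas is used here.

## IV. Lower Bounds

In this section an algorithm may use shared randomness and messages of any size. Each player may see its entire local functions after acting. Fix a graph satisfying Assumption 1. A game is *admissible* if it is fixed in advance, satisfies Assumption 2, and has $n_i=d$ for all $i$, $m\le2$ and $V^*=0$. Below, $c>0$ is a small absolute constant.

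**Theorem 2.** Let $\Delta\le\rho\le cT$. Suppose that an algorithm has $\mathbf E[W_i(T)]\le\rho$ for all players and all admissible games. Then some admissible game has
$$\mathbf E[V(T)]\ge cN\frac T\rho\min\{\Delta\sqrt d,\sqrt{\Delta\rho}\}.$$
With $\Delta$ replaced by 1, the same bound holds for $\mathbf E[R_g(T)]$, even for centralized algorithms.

*Proof:* See Appendix E. ∎

**Corollary 3.** Assume (6) and $\Delta d\le R\le cT/(6\max\{\sqrt N,\sqrt d\,\ell\})$. Among algorithms that guarantee $\mathbf E[W_i(T)]\le6R$ on admissible games, the least worst-case value of $\mathbf E[V(T)]$ is
$$\Omega\big(N\Delta\sqrt d\,T/R\big)\quad\text{and}\quad\mathcal O\big(N\Delta\sqrt d\,(T/R)\ln T\big).$$

*Proof:* Apply Theorem 2 with $\rho=6R$. For the upper bound, use Option II. Since $\Lambda_n\le\sqrt N\Lambda$, the first term of (13) dominates in this range. ∎

The second term of (13) is linear in $d$. This is forced by the static guarantee (11) alone, once $T$ is large.

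**Theorem 3.** Let $17\le d\le T$. Suppose that an algorithm, possibly centralized, has $\mathbf E[S_i(T)]\le cT/d^2$ for all players and all admissible games. Then some admissible game has $\mathbf E[R_g(T)]\ge cNd$.

*Proof:* See Appendix F. ∎

**Remark 3.** For $d\ge\rho=\sqrt T$, Theorem 2 gives $\mathbf E[R_g(T)]\ge cNT^{3/4}$. So at window regret $\sqrt T$, any violation bound of smaller order than $T^{3/4}$ must depend on the dimension.

## V. An Example

In the Nash–Cournot game of [1, Section VI], twenty firms choose outputs in $[0,30]$ under a common capacity $B_t=20(2+\sin(t/12))\le60$. If the rivals of firm $i$ ever produce more than 60 in total, then $\mathcal U_i=\emptyset$. For independent uniform initial outputs, this happens in the first round with probability at least $1-2^{19}/19!>1-10^{-11}$.

In contrast, $u\in[0,30]$ is harmless on $I$ exactly when
$$u\le\max\Big\{x_{i,t},\,B_t-\sum_{j\ne i}x_{j,t}\Big\}\quad\text{for all }t\in I .$$
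This set always contains 0, and $V^*=0$. After rescaling, Corollary 1 with Option II and Corollary 2 therefore apply with a nonempty benchmark on every run.

## VI. Conclusion

Optimal static regret against harmless deviations is compatible with polylogarithmic violation. Regret $R$ on every window costs violation of order $N\Delta\sqrt d\,T/R$, up to one logarithm.

The algorithm needs $T$, $\Delta$, $d$, a spanning tree and exact means of log-concave densities, so it is computationally heavier than mirror descent. The optimal logarithmic factors, and the optimal network dependence of the last two terms of (13), remain open. Convergence to equilibrium and bandit feedback are not addressed.

## Appendix

### A. Proof of Lemma 1

Set $c_t=0$ and $h_t=0$ for $t>t_1$; the outputs on $I$ are unchanged. Pass from $\Phi_{t_0}$ to $\Phi_{t_1+H}$ by adding the terms of (7) one at a time, in order of arrival. Within a round, add the cost term first. Initially $F\ge0$.

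The cost term of round $t$ has mean zero under $\mu_{\Phi_t}$. By (3), it lowers $F$ by at most $1/(2r)$.

Now consider the addition of $\lambda h_\tau$. By Grünbaum's inequality, the set $E=\{y:h_\tau(y)\ge h_\tau(y_\tau)\}$ has $\mu_{\Phi_\tau}(E)\ge1/e$. Each potential $\Psi$ in the integral in (3) equals $\Phi_\tau$ plus at most $H$ cost terms and $H$ hinges with coefficients in $[0,\lambda]$. As $\lambda\ge1$, the difference is convex and $2H\lambda$-Lipschitz. By (4),
$$\mu_\Psi(E)\ge\frac1e-\frac{H\lambda}{\sqrt{\theta r}}=\frac1e-\frac1{10}>\frac14 .$$
Since $h_\tau\ge0$, this addition raises $F$ by at least $\lambda h_\tau(y_\tau)/4$. Therefore
$$F(\Phi_{t_1+H})\ge-\frac T{2r}+\frac\lambda4\sum_{t\in I}h_t(y_t).$$

On the other hand, (5) with $\varepsilon=1/T$ gives
$$F(\Phi_{t_1+H})\le\frac r2+\sum_{t\in I}\langle c_t,u-y_t\rangle+\lambda\sum_{t\in I}h_t(u)+2\lambda+\theta k\ell .$$
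Here $T/(2r)\le r/2$, $2\lambda\le r/20$ and $\theta k\ell\le r/4$. This proves (8). ∎

### B. Proof of Lemma 2

By (6), $R\ge\Lambda$, so $\eta,\kappa\le1/(20H)$.

*The total weight never increases.* The cost factors preserve it, by the definition of $a_t$. Consider the factors belonging to $s_\tau$. The definition of $a_\tau$ gives
$$\sum_{k\le\tau}q_{k,\tau}[\beta_{k,\tau}]_+=\sum_{k\le\tau}q_{k,\tau}[-\beta_{k,\tau}]_+=:M .$$
Let $q_k'$ be the weights just before these factors are applied. The ratio $q'_k/q_{k,\tau}$ is a product of at most $2H$ numbers within $1/(20H)$ of 1, so it lies in $[0.9,1.11]$. Thus
$$\sum_{k\le\tau}q_k'\chi(\beta_{k,\tau})\le(1.11/2-0.9)M\le0 .$$
The initial total is 2, so every weight stays at most 2.

*Expert 0.* Here $\beta_{0,t}=[\langle s_t,a_t-z_t\rangle]_+\in[0,1]$. Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ on its final weight. This gives
$$\frac\kappa4\sum_{t\le T+1-H}\beta_{0,t}\le\ln2+1.05\,\eta T\le1.15\,\eta T,$$
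because $\eta T\ge\ell>7$. As $4\eta/\kappa=32\Lambda/R$,
$$\sum_{t\le T}\beta_{0,t}\le37\Lambda T/R+H\le40\Lambda T/R .$$

*Expert $k$.* Let $I=\{k,\dots,t_1\}$. One has
$$\ln(1+\kappa\chi(\beta_{k,t}))\ge-2\kappa[-\beta_{k,t}]_+=-2\kappa h_t(y_{k,t}).$$
The weight of expert $k$ is $1/T$ in round $k$ and at most 2 after round $t_1$. Hence
$$\eta\sum_{t\in I}\langle c_t,a_t-y_{k,t}\rangle\le\ln(2T)+\eta^2T+2\kappa\sum_{t\in I}h_t(y_{k,t}).$$
Now $\ln(2T)/\eta\le2R$, $\eta T\le R$ and $2\kappa/\eta=\lambda/4$, where $\lambda=R/\Lambda$. Divide by $\eta$ and add (8). The terms $h_t(y_{k,t})$ cancel, leaving
$$\sum_{t\in I}\langle c_t,a_t-u\rangle\le5R+\lambda\sum_{t\in I}h_t(u).$$
Finally, $h_t(u)\le[\langle s_t,u-a_t\rangle]_+$. ∎

### C. Proof of Lemma 3

Accepted rounds are at least $H$ apart. So $Y$ does not change between an accepted round $\tau$ and its cut. Grünbaum's inequality then shows that the cut leaves a set of positive measure, and the learner is well defined.

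There are at most $1+\frac12\log_2T\le\ell$ stages, each with at most $65d\ell$ accepted rounds. Every flagged round lies in $\{\tau,\dots,\tau+H-1\}$ for some accepted $\tau$. A flagged round contributes at most 1 to the first sum in the lemma, and any other round at most $1/T$. That sum is thus at most $65Hd\ell^2+1\le66Hd\ell^2$.

Now let $u$ be as in the lemma, and fix a stage. For an accepted $\tau$,
$$\langle s_\tau,u-y_\tau\rangle\le\langle s_\tau,b_\tau-y_\tau\rangle=-\frac{\langle s_\tau,b_\tau-z_\tau\rangle}{T-1}<-T^{-2}.$$
Hence $X_u$ with $\varepsilon=T^{-2}$ survives every cut.

The function $\langle s_\tau,\cdot\rangle$ is nonconstant on $X$, so the cutting hyperplane has measure zero. The removed set therefore has mass at least $1/e$ in round $\tau$. Only $H$ cost terms are added before the cut. By (4), they change this mass by at most $H\sqrt{d\ell}/r\le1/20$. So each cut removes at least a quarter of the mass, and raises $F$ by at least $\theta\ln(4/3)\ge\theta/4$.

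Suppose that $q$ cuts are made in the stage. Combining the above with (3) and (5) gives
$$\sum_{t\in\text{stage}}\langle c_t,y_t-u\rangle\le\frac r2+\frac T{2r}+\frac1T+2\theta d\ell-\frac{q\theta}4\le2r-\frac{qr}{16d\ell}.$$
Thus stage $j$ contributes at most $2r_j$, and at most $-2r_j$ if it is completed.

The last stage has $2r_j>T$, while every such sum is at least $-T$. So it cannot be completed when $u$ exists. If round $T$ lies in stage $j$, the total is at most
$$2r_j-2\sum_{j'<j}r_{j'}=2\sqrt T .$$
Replacing $y_t$ by $b_t$ adds at most 1. ∎

### D. Proof of Lemma 4

For all $i$ and $t$, one has $\nu_t\le e_{i,t}+\bar h_{i,t}(z_{i,t})$. Also $\bar h_{i,t}(u)\le v_t(u,x_{-i,t})$ by (1).

If $\mathcal U_i\ne\emptyset$, then (9) bounds the hinge sum of player $i$'s local learner by $8\Lambda$. That player never switches, and the claim holds with $\Gamma=0$.

In general, let $x^*$ attain $V^*$. Let $T'\le T$ be the last round in which some player $i$ uses its local learner. The switching rule gives
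$$\sum_{t\le T'-H}(\nu_t-e_{i,t})\le8\Lambda .$$
In the at most $H$ remaining rounds up to $T'$, (2) gives $\nu_t\le N+v_t(x^*)$. For $t>T'$, all players use $\bar z_t$, so
$$\nu_t-\sum_je_{j,t}\le\nu_t+\langle s_t,\bar z_t-x_t\rangle. \tag{16}$$

Under Option II, (1) and (9) bound the sum of the right side of (16) by $8N\Lambda_n+4V^*$. This gives the third value in (10).

Under Option I, (1) bounds the right side of (16) by $v_t(x^*)+\langle s_t,\bar z_t-x^*\rangle$. Put $\gamma=1/\sqrt{HT}$ and continue the recursion up to $\bar z_{T+H}$. The projection inequality and $\|\bar z_{j,t}-\bar z_{j,t+H-1}\|\le\gamma(H-1)$ give
$$\langle s_{j,t},\bar z_{j,t}-x_j^*\rangle\le\frac{\|\bar z_{j,t+H-1}-x_j^*\|^2-\|\bar z_{j,t+H}-x_j^*\|^2}{2\gamma}+\gamma H .$$
The sum over $j$ and $T'<t\le T$ is at most $2N\sqrt{HT}$. Each $v_t(x^*)$ has been used at most once, which gives the second value in (10). ∎

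### E. Proof of Theorem 2

In this and the next proof, an action is a pair $(w,y)$, with $w\in[0,1]$ and $y$ in the unit ball of $\mathbb R^{d-1}$. Each player's cost is $-w$, which depends only on its own action. The diameters are below 3 and the gradient bounds will be at most 2. Dividing actions by 3 and function values by 6 gives Assumption 2 and affects only $c$. So it suffices to treat the unscaled games, with $\Delta\le\rho\le T/17$.

*Construction.* Let $h=\lceil\Delta/2\rceil$. Every node is at distance at least $h$ from one of two nodes that realize the diameter. Hence some node $j$ has a set $\mathcal F$ of at least $N/2$ nodes at distance at least $h$. Put
$$K=\min\{d,\lfloor\rho/h\rfloor\},\quad\epsilon=K^{-1/2},\quad G=\Big\lceil\frac{16\rho}{Kh}\Big\rceil,\quad P=KGh .$$
Then $G\ge16$ and $16\rho\le P\le17\rho$.

Divide time into epochs of $P$ rounds. Divide each epoch into $K$ groups, and each group into $G$ blocks of $h$ rounds. Leftover rounds have zero constraints. Independently for each group $k$ of each epoch, draw a uniform *live* block and an independent fair sign $\sigma_k$.

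Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(x)=P_{[0,1]}(x/\epsilon)$. In group $k$, every player has the constraint function
$$\big(\psi(\epsilon w+y_k),\ \psi(\epsilon w-y_k)\big),$$
where $y_K$ is read as 0. Player $j$ additionally subtracts $2N$ from both components, except that in the live block it leaves the component with sign $\sigma_k$ unchanged.

Since $0\le\psi\le2$ on these arguments, $v_t(x)=\sum_i\psi(\epsilon w_i+\sigma_ky_{i,k})$ in live blocks, and $v_t\equiv0$ elsewhere. The zero action is always feasible.

*Use of the regret bound.* Fix an epoch and $i\in\mathcal F$. Let $I$ consist of the rounds of the epoch before the live block of group $K$. Let $u$ have $w=1$, coordinates $y_k=-\epsilon\sigma_k$ for $k<K$, and all other coordinates zero. Its own term vanishes in every live block within $I$, so $u$ is harmless on $I$. Averaging the hypothesis over the random game gives
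$$\mathbf E\sum_{t\in I}(1-w_{i,t})\le\rho .$$

Let $\mathcal P\subseteq I$ be the rounds of the epoch that precede the live block of their own group. Then $\mathbf E|\mathcal P|=Kh(G-1)/2\ge15P/32$. Since $w^2\ge1-2(1-w)$,
$$\mathbf E\sum_{t\in\mathcal P}w_{i,t}^2\ge\frac{15P}{32}-2\rho\ge\frac P3. \tag{17}$$

*Use of the delay.* Let $t$ lie in block $b$ of group $k$, and let $L$ be the index of that group's live block. The action $x_{i,t}$ depends on the functions of player $j$ only through rounds up to $t-h$. These rounds precede block $b$, and the functions of all other players are deterministic.

Hence, on $\{L\ge b\}$, the action equals a variable $(\hat w,\hat y)$ that is independent of $(L,\sigma_k)$. By convexity and $\psi(\epsilon w)=\epsilon w^2/2$,
$$\mathbf E\big[\mathbf 1_{L=b}\,\psi(\epsilon\hat w+\sigma_k\hat y_k)\big]\ge\frac\epsilon{2G}\mathbf E[\hat w^2]\ge\frac\epsilon{2G}\mathbf E\big[\mathbf 1_{t\in\mathcal P}\,w_{i,t}^2\big].$$

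Sum over the epoch and over $i\in\mathcal F$, and apply (17). The expected violation in an epoch is at least
$$\frac N2\cdot\frac\epsilon{2G}\cdot\frac P3=\frac{Nh\sqrt K}{12}.$$
There are at least $T/(34\rho)$ epochs, and $h\sqrt K\ge\frac12\min\{\Delta\sqrt d,\sqrt{\Delta\rho}\}$. Some realization of the game attains at least the average, which proves the first claim.

For the second claim, take $h=1$ and $m=1$, with no offsets. Let $g_{i,t}=\psi(\epsilon w+\sigma_ky_k)$ in live rounds, and $g_{i,t}=0$ otherwise. No algorithm sees the current functions before acting, so the same argument applies. Here $g_t\ge0$, and therefore $R_g(T)=V(T)$. ∎

### F. Proof of Theorem 3

Use the actions and costs of Appendix E. By the same rescaling, one may assume $\mathbf E[S_i(T)]\le\rho:=T/d^2$ on the unscaled games.

Let $K=\lfloor d/17\rfloor$, and form $K$ consecutive groups of $G=\lfloor T/K\rfloor$ rounds. For group $k$, independently draw a uniform live round, a fair sign $\sigma_k$, and a coordinate $j_k$ uniform among those not yet used. In that live round every player has $g_{i,t}=w+\sigma_ky_{j_k}$. All other constraints are zero. The zero action is always feasible.

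Fix a player. Let $\zeta_k=1-w$ and $\xi_k=|y_{j_k}|$, evaluated at its action in the $k$th live round. At least $d-K\ge16K$ coordinates are available for $j_k$, so $\mathbf E[\xi_k^2]\le1/(16K)$. Define
$$\mathcal E_k=\Big\{\sum_{l\le k}(\zeta_l+\xi_l)^2\le1\Big\}.$$

Consider the truncated game that keeps only the first $k-1$ live rounds, played with the same internal randomness. The actions in the two games agree up to and including the $k$th live round. On $\mathcal E_{k-1}$, let $u$ have $w=1$, coordinates $y_{j_l}=-\sigma_l(\zeta_l+\xi_l)$ for $l<k$, and all other coordinates zero. Then $u\in\Omega_i$.

In live round $l$, the own term of $u$ is $1-\zeta_l-\xi_l$, which is at most that of the played action. So $u$ is harmless on $[T]$ in the truncated game. Writing $w'_t$ for the play in that game,
$$\mathbf E\Big[\mathbf 1_{\mathcal E_{k-1}}\sum_{t=1}^T(1-w_t')\Big]\le\rho .$$
The position of the $k$th live round is uniform in its group and independent of the truncated game. Thus
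$$\mathbf E[\mathbf 1_{\mathcal E_{k-1}}\zeta_k]\le\frac\rho G\le\frac{2K}{d^2}\le\frac2{289K}.$$

If $\mathcal E_K$ fails, then $\sum_k\mathbf 1_{\mathcal E_{k-1}}(\zeta_k+\xi_k)^2>1$. Markov's inequality and $(\zeta+\xi)^2\le2\zeta+2\xi^2$ give
$$\Pr(\mathcal E_K^c)\le\frac4{289}+\frac18<\frac17 .$$
Therefore $\mathbf E[\zeta_k]\le\frac17+\frac2{289}<\frac16$, for every player and every $k$.

The terms $\sigma_ky_{j_k}$ have mean zero. Consequently,
$$\mathbf E[R_g(T)]\ge\mathbf E\sum_{t=1}^Tg_t(x_t)\ge\frac56NK\ge\frac{Nd}{41}.$$
Some realization of the game attains at least this value. ∎
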